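\documentclass[12pt,reqno]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Examples}
\numberwithin{equation}{section}
\def\E{\mathscr{E}}
\def\D{\mathscr{D}}
\def\Ex{\mathbb{E}}
\def\Ent{{\rm Ent}}
\def\var{{\rm Var}}

\title{\bf Eigenvalues and heat kernels under a super log-Sobolev inequality, beyond ultracontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a conservative symmetric Dirichlet form on a probability space which satisfies a super log-Sobolev inequality with rate function $\beta$. We bound the logarithm of its eigenvalue counting function by an explicit functional of $\beta$, and show that for every $\beta$ a weighted discrete cube attains this bound up to universal constants. We also determine which rate functions force the existence of a heat kernel. With $\tau=\limsup_{s\to0}s\log(1+\beta(s))$, the semigroup has a density with finite moments of all orders for $t>3\tau/2$, whereas its transition probabilities can be singular for all $t<\tau/4$. The proofs rest on an entropy inequality for Markov chains with three steps.
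\end{abstract}

\section{Introduction}

Throughout, $(\E,\D(\E))$ is a symmetric Dirichlet form on $L^2(\mu)$, where $(\Omega,\mathscr F,\mu)$ is a probability space. We assume that it is conservative, that is, $1\in\D(\E)$ and $\E(1,1)=0$. No topology, locality or irreducibility is required. Denote by $L$ the generator and by $P_t=e^{tL}$ the semigroup. We write $\|\cdot\|_{p\to q}$ for the operator norm from $L^p(\mu)$ to $L^q(\mu)$, $\mu(f)=\int f\,d\mu$, and
\[
\Ent_\mu(f^2)=\mu(f^2\log f^2)-\mu(f^2)\log\mu(f^2).
\]
We are concerned with the following relatives of the log-Sobolev inequality of Gross \cite{G}, and with two quantities that they are meant to control.

\begin{defn}
\begin{itemize}
\item[(1)] The \emph{super log-Sobolev inequality} (SLSI) with a non-increasing rate function $\beta:(0,\infty)\to[0,\infty)$ is
\begin{equation}\label{SL}
\Ent_\mu(f^2)\le s\E(f,f)+\beta(s)\mu(f^2),\qquad s>0,\ f\in\D(\E).
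\end{equation}
\item[(2)] The \emph{super-Poincar\'e inequality} (SPI) with a non-increasing rate function $\beta_{\rm SP}$ is
\begin{equation}\label{SP}
\mu(f^2)\le s\E(f,f)+\beta_{\rm SP}(s)\mu(|f|)^2,\qquad s>0,\ f\in\D(\E).
\end{equation}
\item[(3)] The \emph{counting function} $N(\lambda)\le\infty$ is the rank of the spectral projection of $-L$ on $[0,\lambda]$. An operator $T$ has the \emph{density} $p\in L^1(\mu\times\mu)$ if $\mu(fTg)=\iint f(x)p(x,y)g(y)\mu(dx)\mu(dy)$ for all bounded measurable $f,g$.
\end{itemize}
\end{defn}

Davies and Simon \cite{DS} used SLSI to prove ultracontractivity, that is, $\|P_t\|_{2\to\infty}<\infty$. This gives a bounded heat kernel, a finite trace, and hence eigenvalue estimates. Their method applies when
\begin{equation}\label{Dini}
\int_0^1\log(1+\beta(s))\,ds<\infty,
\end{equation}
and their one-dimensional examples \cite[Section 6]{DS} show that ultracontractivity can fail for rates of order $e^{c/s}$. Wang \cite{W} introduced SPI in order to describe the essential spectrum; see also \cite{GW,Wb}. Explicit conversions between the rate functions of SPI and SLSI were recently given by Chen and Yang \cite{CY}.

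Outside the ultracontractive range, bounds for the trace and for high eigenvalues have been obtained from additional information, such as a heat kernel estimate, a weight, or a lower curvature bound \cite{BBGM,Mil,W1,Wb}. In another direction, Miclo \cite{Mi} proved that an ergodic symmetric Markov operator which is bounded from $L^2$ to some $L^q$, $q>2$, has a spectral gap. He also related this norm quantitatively to a higher eigenvalue, using the Cheeger inequalities of \cite{LOT}. See \cite{Gl,W2} for extensions. These results need no kernel, but they do not produce one either.

\emph{We ask what the rate function in \eqref{SL} says, by itself, about the number of eigenvalues and about the existence of a heat kernel.} The answers are expressed through
\begin{equation}\label{Phi}
\Phi_\beta(\lambda):=\sup_{k=1,2,\dots}k\log\Big(1+\frac{\beta(k/\lambda)}{k}\Big),
\qquad
\tau_\beta:=\limsup_{s\to0}\,s\log(1+\beta(s)).
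\end{equation}
Note that $\Phi_\beta(\lambda)\le\beta(1/\lambda)<\infty$, while $\tau_\beta$ may be infinite. Our main theorems are as follows.

\begin{thm}\label{t1}
Let $\beta:(0,\infty)\to[0,\infty)$ be non-increasing.
\begin{itemize}
\item[(1)] If SLSI \eqref{SL} holds with rate function $\beta$, then
\begin{equation}\label{upper}
\log N(\lambda)\le 710\,\big(1+\Phi_\beta(24\lambda)\big),\qquad\lambda>0.
\end{equation}
\item[(2)] There is a translation invariant Dirichlet form on a finite or countable product of copies of $\{-1,1\}$ which satisfies SLSI with rate function $\beta$, and for which
\begin{equation}\label{lower}
\log N(\lambda)\ge\tfrac12\Phi_\beta(\lambda/2)-1,\qquad\lambda>0.
\end{equation}
\end{itemize}
\end{thm}

\begin{thm}\label{t2}
Let $\beta:(0,\infty)\to[0,\infty)$ be non-increasing.
\begin{itemize}
\item[(1)] Suppose that SLSI \eqref{SL} holds with rate function $\beta$ and that $\tau_\beta<\infty$. Then for every $t>3\tau_\beta/2$ the operator $P_t$ has a density $p_t$, and $p_t\in L^q(\mu\times\mu)$ for all $q<\infty$. In particular $P_t$ is of trace class for $t>3\tau_\beta$.
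\item[(2)] For the form in Theorem \ref{t1}(2) and every $0<t<\tau_\beta/4$, all the transition probabilities $P_t(x,\cdot)$ are singular with respect to $\mu$.
\end{itemize}
Consequently, the rate function $\beta$ forces $P_t$ to have a density for all $t>0$ if and only if $\tau_\beta=0$. It forces a density for all large $t$ if and only if $\tau_\beta<\infty$. The same two criteria hold for the trace class property.
\end{thm}

Theorem \ref{t2}(1) follows from a result which needs neither symmetry nor a semigroup. By a \emph{Markov operator} we mean a positivity preserving linear operator $T$ on $L^2(\mu)$ with $T1=1$ and $\mu(Tf)=\mu(f)$.

\begin{thm}\label{t3}
Let $T_1,T_2,T_3$ be Markov operators, and put $H(r):=\max_i\log\|T_i\|_{1+r\to1+1/r}$ for $0<r<1$. If $\int_0^1H(r)\,dr<\infty$, then $T_1T_2T_3$ has a density $p$, and
\[
\|p\|_{L^{16/15}(\mu\times\mu)}\le\exp\Big(3\int_0^1H(r)\,dr\Big).
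\]
\end{thm}

Some comments on these theorems are in order.
\begin{itemize}
\item[(i)] The $k$-th term in $\Phi_\beta(\lambda)$ is roughly the logarithm of the number of ways to choose at most $k$ out of $\beta(k/\lambda)$ coordinates of a cube. So Theorem \ref{t1} says that, up to the constants in \eqref{upper} and \eqref{lower}, no form has more eigenvalues than a cube with the same rate function. No growth or regularity condition on $\beta$ is needed, and discreteness of the spectrum is part of the conclusion.

\item[(ii)] It is essential to use \eqref{SL} for many values of $s$ at once. For $\beta(s)=e^{1/s}$ the defect at the single scale $s=1/\lambda$ is $e^\lambda$, whereas $\Phi_\beta(\lambda)\le\lambda+1$.

\item[(iii)] Condition \eqref{Dini} implies $\tau_\beta=0$. The converse fails, for instance when $\log\beta(s)=1/(s\log(1/s))$ for small $s$. Thus the integral over scales in the Davies--Simon criterion is replaced by a supremum over small scales if one asks for a density with finite moments instead of a bounded one.

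\item[(iv)] The criteria $\tau_\beta=0$ and $\tau_\beta<\infty$ are exact. When $0<\tau_\beta<\infty$, we only locate the worst possible time at which a density appears between $\tau_\beta/4$ and $3\tau_\beta/2$. We do not know its exact value.
\end{itemize}

The next examples show what the theorems give in several situations. We list the eigenvalues of $-L$ with multiplicity as $0=\lambda_0\le\lambda_1\le\cdots$.

\begin{example}\label{ex}
\begin{itemize}
\item[(1)] If SLSI holds with $\beta(s)=\exp(s^{-\alpha})$ for some $\alpha\ge1$, then $\lambda_n\ge c(\log n)^{1/\alpha}$ for large $n$, and this order is attained. Condition \eqref{Dini} fails for all these rates. If $\beta(s)=c(1+s^{-\theta/(1-\theta)})$ with $\theta\in(0,1)$, then $\Phi_\beta(\lambda)$ is of order $\lambda^\theta$ as $\lambda\to\infty$, which agrees with the bound given by ultracontractivity.

\item[(2)] Suppose that SPI \eqref{SP} holds, and let $\sigma:=\limsup_{s\to0}s\log(1/s)\log\beta_{\rm SP}(s)$. If $\sigma<\infty$, then $P_t$ has a density and a finite trace for large $t$. If $\sigma=0$, this is true for all $t>0$. The condition $\sigma=0$ cannot be weakened to $\sigma\le\varepsilon$ for any $\varepsilon>0$.

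\item[(3)] Let $\mu$ be the Haar measure of a compact group, and let $\E$ be left invariant. If SLSI holds with $\tau_\beta=0$, then $\|P_t\|_{2\to\infty}<\infty$ for all $t>0$. This fails for every rate function with $\tau_\beta>0$. So for invariant forms the exact criterion for ultracontractivity in terms of the rate function is $\tau_\beta=0$.

\item[(4)] Suppose that SLSI holds, that $\lambda_1>0$, and that
\[
S:=\sup_{s>0}\,s\log\Big(1+\frac{\beta(s)}{\max\{1,\lambda_1s\}}\Big)<\infty .
\]
Then
\[
\iint(p_t-1)^2\,d\mu\,d\mu\le2e^{-\lambda_1t},\qquad t\ge710\,(\lambda_1^{-1}+24S).
\]
\end{itemize}
\end{example}

For a finite chain, (4) bounds the $L^2$ mixing time averaged over the starting point, and for a transitive chain no averaging is needed. The bound is a supremum over scales, in contrast with the integral in the spectral profile bound of \cite{GMT}.

\begin{remark}
Several ingredients of the proof are known. The duality between norm inequalities and entropy inequalities in Lemma \ref{l1} is that of Carlen and Cordero-Erausquin \cite{CC} and Nair \cite{N}. The relation of such inequalities to correlation goes back to Ahlswede and G\'acs \cite{AG}. Conditioning on an extremal auxiliary variable, as in Lemma \ref{l2}, is in the spirit of Tao's entropy form of the regularity lemma \cite{T}. The loss of mutual information under an exchange of messages is a standard tool in information theory; see \cite{LCV}. The reduction to finite partitions follows \cite{Mi}. The new step is Lemma \ref{l3}, in which the two ends of a chain are regularized alternately, on finer and finer scales.
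\end{remark}

\section{Proof of Main Theorems}

We use Gross' theorem in the following form (see \cite{G,G2} or \cite[Chapter 5]{Wb}). If \eqref{SL} holds, then for $s,t>0$ and $1<p<q<\infty$ with $q-1\le e^{4t/s}(p-1)$,
\begin{equation}\label{Gross}
\|P_t\|_{p\to q}\le\exp\big(\beta(s)(p^{-1}-q^{-1})\big).
\end{equation}
Taking the conjugate exponents $p=1+r$ and $q=1+1/r$ gives
\begin{equation}\label{Gross2}
\log\|P_t\|_{1+r\to1+1/r}\le\frac{1-r}{1+r}\,\beta\Big(\frac{2t}{\log(1/r)}\Big),\qquad 0<r<1.
\end{equation}

All random variables below take finitely many values. We write $D(Q|P)$ for relative entropy and $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information. A subscript on $I$ indicates the underlying law, and $P_U$ is the law of $U$ under $P$. Put
\[
\Delta_{U,U'}(W|\Pi):=I(U;U'|\Pi)-I(U;U'|\Pi,W),
\]
and omit $\Pi$ when it is constant. This quantity is symmetric in $U,U'$. By the chain rule,
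\begin{equation}\label{Delta}
\begin{split}
\Delta_{U,U'}(W|\Pi)&=I(W;U'|\Pi)-I(W;U'|U,\Pi)\\
&=I(W;U|\Pi)+I(W;U'|\Pi)-I(W;U,U'|\Pi).
\end{split}
\end{equation}
The words ``for every $W$'' refer to all finite-valued $W$ on any extension of the probability space.

We call a pair $(U,U')$ \emph{$(r,h)$-bounded} under $P$ if
\[
\Ex_P[f(U)g(U')]\le e^h\|f\|_{L^{1+r}(P_U)}\|g\|_{L^{1+r}(P_{U'})}\qquad\text{for all }f,g\ge0 .
\]
By H\"older's inequality, this holds if $U$ has law $\mu$ and $U'$ is obtained from $U$ by one step of a Markov operator $T$ with $\|T\|_{1+r\to1+1/r}\le e^h$.

\begin{lemma}\label{l1}
Let $0<r\le1/8$ and $h\ge0$. Suppose that $(U,U')$ is $(r,h)$-bounded under $P$, and that $D(Q|P)\le m$. Then under $Q$, for every $W$,
\begin{equation}\label{info}
\Delta_{U,U'}(W)\le rI(W;U,U')+\tfrac98h+2m.
\end{equation}
\end{lemma}

\begin{proof}
Let $J=P_{UU'}$, and let $R\ll J$ be a probability measure. Take $f=(dR_U/dP_U)^{1/(1+r)}$ and $g=(dR_{U'}/dP_{U'})^{1/(1+r)}$, which have norm one in $L^{1+r}$. The variational formula $D(R|J)\ge\Ex_R\log(fg)-\log\Ex_J(fg)$ gives
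\[
D(R_U|P_U)+D(R_{U'}|P_{U'})\le(1+r)\big(D(R|J)+h\big).
\]
Apply this to the conditional law $R$ of $(U,U')$ given $W$ under $Q$, and average over $W$. The average of the left side is at least $I(W;U)+I(W;U')$. The average of $D(R|J)$ equals $I(W;U,U')+D(Q_{UU'}|J)$, and $D(Q_{UU'}|J)\le m$. Now \eqref{info} follows from \eqref{Delta}.
\end{proof}

The next lemma removes the additive constant in \eqref{info} by conditioning.

\begin{lemma}\label{l2}
Let $\Pi,U,U'$ be random variables and $r\in(0,1)$. There is a finite-valued random variable $M$, generated from $(\Pi,U,U')$ with independent randomness, with the following properties.
\begin{itemize}
\item[(1)] $\Delta_{U,U'}(M|\Pi)\ge rI(M;U,U'|\Pi)$.
\item[(2)] $\Delta_{U,U'}(W|\Pi,M)\le rI(W;U,U'|\Pi,M)$ for every $W$.
\item[(3)] Conditionally on any value of $(\Pi,M)$, all real functions $f,g$ satisfy
\[
{\rm Cov}(f(U),g(U'))\le r\sqrt{\var f(U)\,\var g(U')}.
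\]
\end{itemize}
\end{lemma}

\begin{proof}
We choose $M$ to maximize
\[
\Psi(M):=\Delta_{U,U'}(M|\Pi)-rI(M;U,U'|\Pi).
\]
This functional depends only on the joint law of $(\Pi,U,U',M)$. Every such law can be realized by generating $M$ from $(\Pi,U,U')$.

To see that the maximum is attained, fix a value of $\Pi$, and let $J$ be the conditional law of $(U,U')$. Choosing $M$ amounts to writing $J$ as a finite convex combination $\sum_ip_iJ_i$. The contribution to $\Psi$ is then $\psi(J)-\sum_ip_i\psi(J_i)$, where $\psi(J')$ is $I_{J'}(U;U')$ minus $r$ times the Shannon entropy of $J'$. The function $\psi$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. Hence some finite combination minimizes $\sum_ip_i\psi(J_i)$.

Comparing $M$ with a constant gives (1). By the chain rule, (2) is the inequality $\Psi((M,W))\le\Psi(M)$.

For (3), fix a value of $(\Pi,M)$. Since $W$ may be taken constant for all other values, (2) and \eqref{Delta} show that under the conditional law
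\begin{equation}\label{tight}
I(W;U)+I(W;U')\le(1+r)I(W;U,U')\qquad\text{for every }W.
\end{equation}
We may assume that $f(U)$ and $g(U')$ have mean $0$, variance $1$ and covariance $c>0$. Put $\xi=f(U)+g(U')$, and given $(U,U')$ let $W=\pm1$ with probabilities $(1\pm\varepsilon\xi)/2$. As $\varepsilon\to0$,
\[
I(W;U,U')=\tfrac12\varepsilon^2\Ex\xi^2+o(\varepsilon^2)=\varepsilon^2(1+c)+o(\varepsilon^2).
\]
Since $\Ex[\xi f(U)]=1+c$, we also have
\[
I(W;U)=\tfrac12\varepsilon^2\Ex\big[\Ex(\xi|U)^2\big]+o(\varepsilon^2)\ge\tfrac12\varepsilon^2(1+c)^2+o(\varepsilon^2),
\]
and likewise for $U'$. So \eqref{tight} yields $(1+c)^2\le(1+r)(1+c)$, that is, $c\le r$.
\end{proof}

We come to the main estimate. It bounds the dependence between the endpoints of a three-step chain, and it is stable under a change of measure. We will apply Lemma \ref{l2} to the first and the last step in turn, with $r=2^{-j}$ in round $j$. The variable created in round $j$ may carry a lot of information, but only about $H(2^{-j-2})$ of it crosses the middle step. Only a fraction of order $2^{-j}$ of that reaches the opposite endpoint, because the opposite step was regularized in the previous round.

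\begin{lemma}\label{l3}
Let $P$ be the law of a Markov chain $(X,Y,Y',Z)$. Let $K\ge2$ be an even integer, and let $H:(0,1)\to[0,\infty)$ be non-increasing and integrable. Suppose that each of $(X,Y)$, $(Y,Y')$ and $(Y',Z)$ is $(r,H(r))$-bounded under $P$ for all $r\in[2^{-K-2},1/8]$. Then for every probability measure $Q\ll P$,
\begin{equation}\label{main}
D(Q_{XZ}|P_X\times P_Z)\le16D(Q|P)+36\int_0^1H(r)\,dr+2^{-K}I_Q(X;Y).
\end{equation}
\end{lemma}

\begin{proof}
Put $m=D(Q|P)$, $A=(X,Y)$, $B=(Y',Z)$, $r_j=2^{-j}$ and $h_j=\frac98H(r_j/4)$. All mutual informations are computed under $Q$.

{\bf Step 1.} We record what is needed from $P$. Under $P$, the variables $X$ and $B$ are independent given $Y$. So $D(Q|P)$ is the sum of $I(X;B|Y)$ and of non-negative relative entropies. The same applies to $A$ and $Z$ given $Y'$. Thus
\begin{equation}\label{NM}
I(X;B|Y)\le m,\qquad I(A;Z|Y')\le m.
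\end{equation}
The Markov property also gives $\Ex_P[f(A)g(B)]=\Ex_P\big[\Ex_P(f(A)|Y)\,\Ex_P(g(B)|Y')\big]$. By Jensen's inequality, $(A,B)$ is therefore $(r,H(r))$-bounded whenever $(Y,Y')$ is. Lemma \ref{l1} now shows that each of the three pairs $(U,U')=(X,Y)$, $(Y',Z)$, $(A,B)$ satisfies
\begin{equation}\label{three}
\Delta_{U,U'}(W)\le\frac{r_j}4I(W;U,U')+h_j+2m,\qquad1\le j\le K,
\end{equation}
for every $W$.

{\bf Step 2.} We define $M_1,\dots,M_K$ inductively. Let $\Pi_0$ be constant and $\Pi_j=(M_1,\dots,M_j)$. For odd $j$, let $M_j$ be given by Lemma \ref{l2} for $(\Pi_{j-1},X,Y)$ and $r=r_j$. For even $j$, use $(\Pi_{j-1},Y',Z)$ instead. In particular $M_j$ is independent of $B$ given $(A,\Pi_{j-1})$ for odd $j$, and independent of $A$ given $(B,\Pi_{j-1})$ for even $j$. Set
\[
\begin{array}{llll}
c_j=I(M_j;A|\Pi_{j-1}),& d_j=I(M_j;B|\Pi_{j-1}),& e_j=I(M_j;Z|Y',\Pi_{j-1}),& j\text{ odd},\\[3pt]
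c_j=I(M_j;B|\Pi_{j-1}),& d_j=I(M_j;A|\Pi_{j-1}),& e_j=I(M_j;X|Y,\Pi_{j-1}),& j\text{ even}.
\end{array}
\]
Conditional independence and the chain rule give $I(M_j;A,B|\Pi_{j-1})=c_j$ and $I(A;B|\Pi_{j-1})=d_j+I(A;B|\Pi_j)$. Hence
\begin{equation}\label{sums}
C_j:=I(\Pi_j;A,B)=\sum_{i\le j}c_i,\qquad\Delta_{A,B}(\Pi_j)=\sum_{i\le j}d_i .
\end{equation}
For the same reasons,
\begin{align*}
I(A;Z|Y',\Pi_{j-1})&=I(A,M_j;Z|Y',\Pi_{j-1})=e_j+I(A;Z|Y',\Pi_j),&&j\text{ odd},\\
I(A;Z|Y',\Pi_{j-1})&=I(A;Z,M_j|Y',\Pi_{j-1})\ge I(A;Z|Y',\Pi_j),&&j\text{ even}.
\end{align*}
The corresponding relations hold for $I(X;B|Y,\Pi_j)$ with the parities exchanged. With \eqref{NM} we obtain
\begin{equation}\label{errors}
\sum_{j\text{ odd}}e_j+I(A;Z|Y',\Pi_K)\le m,\qquad
\sum_{j\text{ even}}e_j+I(X;B|Y,\Pi_K)\le m.
\end{equation}

{\bf Step 3.} We estimate $d_j$. For odd $j$, Lemma \ref{l2}(1) and \eqref{Delta} give
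\begin{equation}\label{odd}
\Delta_{X,Y}(M_j|\Pi_{j-1})\ge r_jc_j,\qquad\Delta_{Y',Z}(M_j|\Pi_{j-1})\ge-e_j .
\end{equation}
For even $j$ they give
\begin{equation}\label{even}
\Delta_{Y',Z}(M_j|\Pi_{j-1})\ge r_jc_j,\qquad\Delta_{X,Y}(M_j|\Pi_{j-1})\ge-e_j .
\end{equation}
Sum these inequalities over the first $j$ rounds. Since $r_i\ge r_j$ for $i\le j$, we get from \eqref{errors} and \eqref{three} that
\[
r_jC_j-2m\le\Delta_{X,Y}(\Pi_j)+\Delta_{Y',Z}(\Pi_j)\le\frac{r_j}2C_j+2h_j+4m.
\]
So $r_jC_j\le4h_j+12m$. By \eqref{sums} and by \eqref{three} for the pair $(A,B)$,
\begin{equation}\label{dj}
d_j\le\Delta_{A,B}(\Pi_j)\le\frac{r_j}4C_j+h_j+2m\le2h_j+5m.
\end{equation}

{\bf Step 4.} For even $i$, Lemma \ref{l2}(2) and \eqref{Delta} show that
\begin{equation}\label{reg}
I(W;Z|\Pi_i)\le r_iI(W;B|\Pi_i)+I(W;Z|Y',\Pi_i)\qquad\text{for every }W.
\end{equation}
This also holds for $i=0$, since $r_0=1$. For odd $j$, take $i=j-1$ and $W=M_j$ to get
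\[
\Delta_{X,Z}(M_j|\Pi_{j-1})\le I(M_j;Z|\Pi_{j-1})\le r_{j-1}d_j+e_j .
\]
For even $j$ the regularization of $(X,Y)$ in round $j-1$ gives in the same way
\[
\Delta_{X,Z}(M_j|\Pi_{j-1})\le I(M_j;X|\Pi_{j-1})\le r_{j-1}d_j+e_j .
\]
Summing over $j$, and using \eqref{errors} and \eqref{dj}, we find
\begin{equation}\label{tele}
I(X;Z)-I(X;Z|\Pi_K)\le4\sum_{j=1}^Kr_jh_j+12m\le36\int_0^1H(r)\,dr+12m.
\end{equation}
The last step holds because $r_jh_j\le9\int_{r_j/8}^{r_j/4}H(r)\,dr$.

It remains to bound $I(X;Z|\Pi_K)$. By \eqref{errors}, \eqref{odd} and \eqref{even} we have $I(X;Y|\Pi_K)\le I(X;Y)+m$. Therefore
\[
I(X;B|\Pi_K)\le I(X;Y|\Pi_K)+I(X;B|Y,\Pi_K)\le I(X;Y)+2m.
\]
Apply \eqref{reg} with $i=K$ and $W=X$. Since $I(X;Z|Y',\Pi_K)\le m$ by \eqref{errors}, this gives
\[
I(X;Z|\Pi_K)\le r_K\big(I(X;Y)+2m\big)+m\le r_KI(X;Y)+2m.
\]
Finally,
\[
D(Q_{XZ}|P_X\times P_Z)=I(X;Z)+D(Q_X|P_X)+D(Q_Z|P_Z)\le I(X;Z)+2m.
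\]
The last two inequalities and \eqref{tele} prove \eqref{main}.
\end{proof}

To pass from finite sets to $\Omega$, we use finite measurable partitions $\mathcal P$ into sets of positive measure, directed by refinement up to null sets. The conditional expectations $E_{\mathcal P}$ converge strongly to the identity on $L^2(\mu)$. If $T$ is a Markov operator, then $E_{\mathcal P}TE_{\mathcal P}$ is a Markov matrix on $\mathcal P$ with invariant law $\mu$. None of its norms $\|\cdot\|_{p\to q}$ exceeds that of $T$.

\begin{lemma}\label{l4}
If SLSI \eqref{SL} holds, then so does \eqref{upper}.
\end{lemma}

\begin{proof}
{\bf Step 1.} Fix $\lambda>0$, and put $u=1+\Phi_\beta(24\lambda)$ and $t=u/\lambda$. For $s\ge1/(24\lambda)$, the integer $k=\lfloor24\lambda s\rfloor$ satisfies $k\ge\max\{1,12\lambda s\}$. By \eqref{Phi},
\[
\beta(s)\le\beta\Big(\frac k{24\lambda}\Big)\le k(e^{u/k}-1)\le ue^{u/k}\le ue^{u/(12\lambda s)}.
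\]
For $e^{-48u}\le r<1$ we may take $s=2t/\log(1/r)$, and we get $\beta(s)\le ur^{-1/24}\le ur^{-1/2}$. Thus \eqref{Gross2} yields
\begin{equation}\label{H}
\log\|P_t\|_{1+r\to1+1/r}\le H(r):=ur^{-1/2},\qquad e^{-48u}\le r<1.
\end{equation}
For $r=1/3$ it yields $\|P_t\|_{2\to4}\le\|P_t\|_{4/3\to4}\le e^{\sqrt3u/2}\le e^u$.

Let $n\le N(\lambda)$ be a positive integer. There is an $n$-dimensional subspace of $L^2(\mu)$ on which $\mu(fP_tf)\ge e^{-u}\mu(f^2)$, and $E_{\mathcal P}$ converges to the identity uniformly on its unit ball. By the min-max principle we can choose $\mathcal P$ so that the symmetric Markov matrix $T=E_{\mathcal P}P_tE_{\mathcal P}$ has orthonormal eigenfunctions $f_1,\dots,f_n$ with eigenvalues $\theta_i\ge e^{-2u}$. They satisfy
\begin{equation}\label{L4}
\|f_i\|_4=\theta_i^{-1}\|Tf_i\|_4\le e^{3u}.
\end{equation}

{\bf Step 2.} We construct a variable which carries a bounded amount of information and is correlated with every $f_i$. Let $(U,U')$ be one step of the stationary chain with matrix $T$. Let $X$ be the variable given by Lemma \ref{l2} for this pair, with $\Pi$ constant and $r=\rho:=e^{-2u}/2$. Apply Lemma \ref{l2}(1), and then Lemma \ref{l1} with $m=0$ and $r=\rho/2$:
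\[
\rho I(X;U,U')\le\Delta_{U,U'}(X)\le\frac\rho2I(X;U,U')+\frac98u\Big(\frac\rho2\Big)^{-1/2}.
\]
It follows that
\begin{equation}\label{cost}
I(X;U)\le I(X;U,U')\le9ue^{3u}\le e^{6u}.
\end{equation}
Put $g_i(X)=\Ex(f_i(U)|X)$. By Lemma \ref{l2}(3) and the Cauchy--Schwarz inequality,
\[
\theta_i=\Ex[f_i(U)f_i(U')]\le\Ex\big[g_i(X)\,\Ex(f_i(U')|X)\big]+\rho\le\|g_i\|_2+\rho .
\]
Together with Jensen's inequality and \eqref{L4}, this gives
\begin{equation}\label{gi}
\tfrac12e^{-2u}\le\|g_i\|_2\le1,\qquad\|g_i\|_4\le e^{3u}.
\end{equation}

{\bf Step 3.} Discard $U'$. Starting from $U$, run three new steps $Y,Y',Z$ of the chain, independently of $X$ given $U$. Then $(X,Y,Y',Z)$ is a Markov chain; let $P$ be its law. By \eqref{H}, its three consecutive pairs are $(r,H(r))$-bounded for $e^{-48u}\le r<1$. For the pair $(X,Y)$ we use here that $\Ex[f(X)g(Y)]=\Ex[\Ex(f(X)|U)g(Y)]$, together with Jensen's inequality.

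Consider
\[
F(x,z)=\frac1n\sum_{i=1}^ng_i(x)f_i(z),\qquad\Gamma=\big\{(x,z):F(x,z)\ge\tfrac12e^{-12u}\big\}.
\]
By \eqref{L4} and \eqref{gi}, and since $u\ge1$,
\[
\Ex_PF(X,Z)=\frac1n\sum_{i=1}^n\theta_i^3\|g_i\|_2^2\ge\frac14e^{-10u}\ge e^{-12u},\qquad\|F(X,Z)\|_{L^2(P)}\le e^{6u}.
\]
So $\Ex_P[F1_\Gamma]\ge\frac12e^{-12u}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{PG}
P_{XZ}(\Gamma)\ge\tfrac14e^{-36u}\ge e^{-38u}.
\end{equation}
On the other hand, the orthonormality of the $f_i$ gives $\int F^2\,d(P_X\times P_Z)=n^{-2}\sum_i\|g_i\|_2^2\le1/n$. By Chebyshev's inequality,
\begin{equation}\label{prodG}
(P_X\times P_Z)(\Gamma)\le4e^{24u}/n\le e^{26u}/n.
\end{equation}

{\bf Step 4.} Let $Q$ be $P$ conditioned on $\{(X,Z)\in\Gamma\}$. Then $D(Q|P)\le38u$ by \eqref{PG}. Since $Q_{XZ}$ is carried by $\Gamma$, \eqref{prodG} gives
\[
D(Q_{XZ}|P_X\times P_Z)\ge\log n-26u .
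\]
Moreover, by \eqref{cost} and the data processing inequality,
\[
P_{XZ}(\Gamma)\,I_Q(X;Y)\le I_P\big(X;Y\,|\,1_\Gamma(X,Z)\big)\le I_P(X;Y)+\log2\le e^{6u}+1.
\]
Hence $I_Q(X;Y)\le e^{45u}$. Choose an even $K$ with $e^{45u}\le2^K\le4e^{45u}$. Then $2^{-K-2}\ge e^{-48u}$, so Lemma \ref{l3} applies. As $\int_0^1H(r)\,dr=2u$, it gives
\[
\log n-26u\le16\cdot38u+72u+1.
\]
Thus $\log n\le707u$ for every positive integer $n\le N(\lambda)$, which proves \eqref{upper}.
\end{proof}

\begin{lemma}\label{l5}
For every non-increasing $\beta:(0,\infty)\to[0,\infty)$ there is a form with the properties stated in Theorem \ref{t1}(2) and Theorem \ref{t2}(2).
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of integers $i\ge1$ such that $\beta(s)\ge i$ for some $s$. For $i\in\mathcal I$ put
\[
s_i=\sup\{s:\beta(s)\ge i\}\in(0,\infty],\qquad a_i=2/s_i .
\]
Let $\mu$ be the uniform product measure on $\Omega=\{-1,1\}^{\mathcal I}$, and let $\E(f,f)=\sum_ia_i\mu(\var_if)$, where $\var_i$ is the variance in the $i$-th coordinate. The functions $\prod_{i\in G}x_i$, with $G\subset\mathcal I$ finite, form an orthonormal basis of eigenfunctions of $-L$. Their eigenvalues are $\sum_{i\in G}a_i$.

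On the uniform two-point space, the entropy of $f^2$ is at most twice the variance of $f$ by \cite{G}. It is also at most $\log2$ times the mean of $f^2$. Use the first bound in the coordinates with $s_i\le s$, and the second in those with $s_i>s$. There are at most $\beta(s)$ coordinates of the second kind. So the tensorization of entropy gives \eqref{SL} for cylinder functions, and by approximation for all $f\in\D(\E)$.

Fix $\lambda>0$ and $k\ge1$, and put $b=\beta(k/\lambda)$ and $d=\lfloor b\rfloor$. For $i\le d$ we have $a_i\le2\lambda/k$. Hence $N(2\lambda)$ is at least the number of subsets of $\{1,\dots,d\}$ with at most $k$ elements. If $d\ge k$, take $k$ disjoint blocks of size $\lfloor b/k\rfloor$ and choose at most one element in each. This shows
\[
N(2\lambda)\ge(1+\lfloor b/k\rfloor)^k\ge(1+b/k)^{k/2}.
\]
If $d<k$, then $\log N(2\lambda)\ge d\log2\ge b/2-1\ge\frac k2\log(1+b/k)-1$. Taking the supremum over $k$ proves \eqref{lower}.

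Finally, $P_t(x,\cdot)$ is the product of the laws $y_i\mapsto(1+e^{-a_it}x_iy_i)/2$. By Kakutani's theorem it is singular with respect to $\mu$ if $\sum_ie^{-2a_it}=\infty$. For every $s>0$ this sum is at least $\lfloor\beta(s)\rfloor e^{-4t/s}$, which is unbounded as $s\to0$ when $0<4t<\tau_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Fix a partition $\mathcal P$. Let $P$ be the law of the chain $(X,Y,Y',Z)$ with initial law $\mu$ and successive transition matrices $T_i^{\mathcal P}=E_{\mathcal P}T_iE_{\mathcal P}$. Let $p=p_{\mathcal P}$ be the density of $P_{XZ}$ with respect to $\mu\times\mu$. The function $H$ is non-negative and non-increasing, and $I_Q(X;Y)$ is finite for every $Q$. So we may let $K\to\infty$ in Lemma \ref{l3}.

Choose $dQ=\gamma^{-1}p(X,Z)^{1/15}dP$, where $\gamma=\iint p^{16/15}d\mu\,d\mu$. Then
\[
D(Q|P)=\tfrac1{15}\Ex_Q\log p-\log\gamma,\qquad D(Q_{XZ}|\mu\times\mu)=D(Q|P)+\Ex_Q\log p .
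\]
With these values \eqref{main} becomes $15\log\gamma\le36\int_0^1H(r)\,dr$. Hence
\[
\|p_{\mathcal P}\|_{L^{16/15}(\mu\times\mu)}\le\exp\Big(\frac94\int_0^1H(r)\,dr\Big).
\]
By reflexivity, the net $(p_{\mathcal P})$ has a weak cluster point in $L^{16/15}(\mu\times\mu)$ which obeys the same bound. Since $T_1^{\mathcal P}T_2^{\mathcal P}T_3^{\mathcal P}$ converges strongly to $T_1T_2T_3$, this cluster point is a density of $T_1T_2T_3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1} and Theorem \ref{t2}]
Lemmas \ref{l4} and \ref{l5} prove Theorem \ref{t1} and Theorem \ref{t2}(2).

Let $t>3\tau_\beta/2$. Write $t=3t_0+2\delta$ with $\delta>0$ and $2t_0>\tau_\beta$, and choose $\tau\in(\tau_\beta,2t_0)$. As $\beta$ is non-increasing, $\beta(s)\le ce^{\tau/s}$ for some $c$ and all $s>0$. By \eqref{Gross2},
\[
\log\|P_{t_0}\|_{1+r\to1+1/r}\le cr^{-\tau/(2t_0)},
\]
which is integrable on $(0,1)$. By Theorem \ref{t3}, $P_{3t_0}$ has a density $p\in L^{16/15}(\mu\times\mu)$.

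Let $16/15<q<\infty$. By \eqref{Gross}, $\|P_\delta\|_{16/15\to q}<\infty$. Minkowski's integral inequality shows that $P_\delta\otimes P_\delta$ maps $L^{16/15}(\mu\times\mu)$ into $L^q(\mu\times\mu)$ with norm at most $\|P_\delta\|_{16/15\to q}^2$. So $P_t=P_\delta P_{3t_0}P_\delta$ has the density $(P_\delta\otimes P_\delta)p\in L^q(\mu\times\mu)$. In particular $P_t$ is Hilbert--Schmidt, and $P_{2t}$ is of trace class. This proves (1). The last assertions of Theorem \ref{t2} follow from (1) and (2), since a trace class operator has a density.
\end{proof}

\begin{proof}[Proof of Examples \ref{ex}]
(1) Let $\beta(s)=\exp(s^{-\alpha})$ with $\alpha\ge1$. The $k$-th term in $\Phi_\beta(\lambda)$ is at most $k(\lambda/k)^\alpha+k\log(1+1/k)\le\lambda^\alpha+1$, and the first term is at least $\lambda^\alpha$. The claim follows from Theorem \ref{t1}. For the polynomial rate write $k=x\lambda^\theta$. The $k$-th term then lies between $\lambda^\theta x\log(1+cx^{-1/(1-\theta)})$ and this number plus $c$. The function of $x$ appearing here is positive, continuous and bounded on $(0,\infty)$, which gives the stated order.

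\medskip
(2) Put $\xi(v)=\inf\{r/(1-v\beta_{\rm SP}(r)):r>0,\ v\beta_{\rm SP}(r)<1\}$, and fix $\delta>2$. By \cite[Theorem 1.3(1)]{CY}, if $n\xi(\delta^{1-n})\to0$, then SLSI holds with $\beta(s)=(1+n(s))\log\delta$ for small $s$. Here $n(s)$ is the largest $n\ge n_0$ with $Cn\xi(\delta^{1-n})>s$, or $n_0$ if there is none, and $C,n_0$ are constants.

Let $b>\sigma/\log\delta$ and $r=b/(n\log n)$. Then $\delta^{1-n}\beta_{\rm SP}(r)\to0$, so $n\xi(\delta^{1-n})\le2b/\log n$ for large $n$. It follows that $\tau_\beta\le2C\sigma/\log\delta$, and Theorem \ref{t2}(1) applies.

Conversely, take the form of Lemma \ref{l5} with $\beta(s)=e^{\tau/s}$, $\tau>0$. If $\mu(f^2)=1$ and $r\E(f,f)<1$, Jensen's inequality gives
\[
-\log\mu(|f|)^2\le\Ent_\mu(f^2)\le s/r+\beta(s),\qquad s>0.
\]
So SPI holds with $\log\beta_{\rm SP}(r)=\inf_{s>0}(s/r+\beta(s))$. The choice $s=2\tau/\log(1/r)$ shows that $\sigma\le2\tau$, while $P_t$ has no density for $t<\tau/4$.

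\medskip
(3) By Theorem \ref{t2}(1), $P_t$ is Hilbert--Schmidt for all $t>0$. By the Peter--Weyl theorem, a Hilbert--Schmidt operator commuting with left translations is convolution with an $L^2$ function. It is therefore bounded from $L^2$ to $L^\infty$. If $\tau_\beta>0$, the invariant form of Lemma \ref{l5} has no density for small $t$, so it is not ultracontractive.

\medskip
(4) Let $\lambda\ge\lambda_1$. For $k\ge1$ and $s=k/(24\lambda)$ we have $k\ge\max\{1,\lambda_1s\}$, so $\Phi_\beta(24\lambda)\le24\lambda S$. By Theorem \ref{t1}(1), $N(\lambda)\le e^{t_1\lambda}$ with $t_1=710(\lambda_1^{-1}+24S)$. For $t\ge t_1$ we get
\[
\sum_{n\ge1}e^{-2t\lambda_n}\le2t\int_{\lambda_1}^\infty N(\lambda)e^{-2t\lambda}\,d\lambda\le2t\int_{\lambda_1}^\infty e^{-t\lambda}\,d\lambda=2e^{-\lambda_1t}.
\]
Thus $P_t$ is Hilbert--Schmidt, and the left side equals $\iint(p_t-1)^2\,d\mu\,d\mu$.
\end{proof}

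\begin{thebibliography}{99}

\bibitem{AG}
R. Ahlswede and P. G\'acs.
Spreading of sets in product spaces and hypercontraction of the Markov operator.
{\em Ann. Probab.}, 4: 925--939, 1976.

\bibitem{BBGM}
D. Bakry, F. Bolley, I. Gentil and P. Maheux.
Weighted Nash inequalities.
{\em Rev. Mat. Iberoam.}, 28: 879--906, 2012.

\bibitem{CC}
E. A. Carlen and D. Cordero-Erausquin.
Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities.
{\em Geom. Funct. Anal.}, 19: 373--405, 2009.

\bibitem{CY}
X. Chen and Q. Yang.
A note on the equivalence of super-Poincar\'e inequality.
arXiv:2605.07411, 2026.

\bibitem{DS}
E. B. Davies and B. Simon.
Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians.
{\em J. Funct. Anal.}, 59: 335--395, 1984.

\bibitem{Gl}
J. Gl\"uck.
Spectral gaps for hyperbounded operators.
{\em Adv. Math.}, 362: 106958, 2020.

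\bibitem{GMT}
S. Goel, R. Montenegro and P. Tetali.
Mixing time bounds via the spectral profile.
{\em Electron. J. Probab.}, 11: 1--26, 2006.

\bibitem{GW}
F.-Z. Gong and F.-Y. Wang.
Functional inequalities for uniformly integrable semigroups and application to essential spectrums.
{\em Forum Math.}, 14: 293--313, 2002.

\bibitem{G}
L. Gross.
Logarithmic Sobolev inequalities.
{\em Amer. J. Math.}, 97: 1061--1083, 1975.

\bibitem{G2}
L. Gross.
Logarithmic Sobolev inequalities and contractivity properties of semigroups.
In {\em Dirichlet Forms}, Lecture Notes in Math. 1563, pages 54--88. Springer, Berlin, 1993.

\bibitem{LOT}
J. R. Lee, S. Oveis Gharan and L. Trevisan.
Multiway spectral partitioning and higher-order Cheeger inequalities.
{\em J. ACM}, 61(6): Art. 37, 2014.

\bibitem{LCV}
J. Liu, P. Cuff and S. Verd\'u.
Secret key generation with limited interaction.
{\em IEEE Trans. Inform. Theory}, 63: 7358--7381, 2017.

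\bibitem{Mi}
L. Miclo.
On hyperboundedness and spectrum of Markov operators.
{\em Invent. Math.}, 200: 311--343, 2015.

\bibitem{Mil}
E. Milman.
Spectral estimates, contractions and hypercontractivity.
{\em J. Spectr. Theory}, 8: 669--714, 2018.

\bibitem{N}
C. Nair.
Equivalent formulations of hypercontractivity using information measures.
In {\em Proceedings of the International Zurich Seminar on Communications}, 2014.

\bibitem{T}
T. Tao.
Szemer\'edi's regularity lemma revisited.
{\em Contrib. Discrete Math.}, 1: 8--28, 2006.

\bibitem{W}
F.-Y. Wang.
Functional inequalities for empty essential spectrum.
{\em J. Funct. Anal.}, 170: 219--245, 2000.

\bibitem{W1}
F.-Y. Wang.
Functional inequalities and spectrum estimates: the infinite measure case.
{\em J. Funct. Anal.}, 194: 288--310, 2002.

\bibitem{Wb}
F.-Y. Wang.
{\em Functional Inequalities, Markov Semigroups and Spectral Theory}.
Science Press, Beijing/New York, 2005.

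\bibitem{W2}
F.-Y. Wang.
Criteria of spectral gap for Markov operators.
{\em J. Funct. Anal.}, 266: 2137--2152, 2014.

\end{thebibliography}

\end{document}
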